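# The Limits of Linear Matching Bandits under a Reward Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear matching bandit of Guo, Yang and Shi (2026), a learner repeatedly assigns $M$ humans with known $d$-dimensional features to distinct robots from a pool of $K$ with unknown features. We ask how far their algorithm `LinMatch` can be improved when, in every round, the best matching beats all others by a known gap $\Delta$. If arrivals can react to past rewards, the minimax regret at long horizons is $\tilde\Theta(d^2MK/\Delta)$, and `LinMatch` attains it. If arrivals are fixed in advance, the minimax regret is $\tilde\Theta(dK/\Delta)$, with no factor $M$. Reactive arrivals therefore cost a factor $M$ even in constant dimension and with independent noise. In constant dimension we also determine the whole transition between the two rates. The new upper bounds rest on a counting theorem: few matchings can each be optimal by a margin while all remaining nearly optimal.

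## 1 Introduction

Warehouses, farms and rescue operations must repeatedly pair people with robots whose abilities are only partly known. Guo et al. (2026) model this as a bandit problem in which a pair's mean reward is the inner product of their features. Their algorithm `LinMatch` runs the Hungarian method on per-robot upper confidence bounds and has regret $\tilde O(d\sqrt{MKT})$ over $T$ rounds.

When the best matching wins by a gap $\Delta$, the regret can be polylogarithmic in $T$, and its dependence on the size of the team becomes the main question. Two challenges arise. First, a single decision can involve all $M$ humans, because two matchings may differ along one long alternating cycle. `LinMatch` adds the confidence widths along this cycle as if all errors had the same sign. This looks wasteful when the noise is independent. Second, exploiting independence seems to require a union bound over exponentially many matchings, which gives the saving back. We show that the first loss is unavoidable for reactive arrivals, and that the second can be avoided.

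**Major Contributions.**

- **A Lower Bound Matching `LinMatch`.** Under adaptive arrivals and a polynomially long horizon, every policy has worst-case regret $\Omega(d^2MK/\Delta)$, even if it knows $\Delta$. Any policy that is robust to such arrivals also pays this amount on some arrival sequence fixed in advance.
- **An Optimal Rate without the Factor $M$.** For arrivals fixed in advance, the minimax regret is $\tilde\Theta(dK/\Delta)$. Here `LinMatch` can be improved by a factor $dM$ and no more, up to logarithms.
- **The Dependence on the Horizon.** At intermediate horizons, we determine the adaptive minimax regret to within $d^{1/3}$ and logarithmic factors.

Our two new policies need $\Delta$ as an input and are not computationally efficient. Their role is to show that the lower bounds are tight.

## 2 Related Work

Table 1 lists the closest results.

**Table 1.** Regret for unit noise. $N$ is the number of items in a semi-bandit whose actions contain $M$ items. Section 5 gives the parameter ranges for the last three rows.

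| Work | Setting | Regret |
|---|---|---|
| Abbasi-Yadkori et al. (2011) | Linear bandits with a gap | $\tilde O(d^2/\Delta)$ |
| Kveton et al. (2015) | Semi-bandits, dependent noise | $\Theta(NM\log T/\Delta)$ |
| Degenne and Perchet (2016) | Semi-bandits, independent noise | $O(N\log^2M\,(\log T+M\log\log T)/\Delta)$, plus terms free of $T$ |
| Guo et al. (2026) | Linear matching, no gap | $\tilde O(d\sqrt{MKT})$ |
| **This paper** | Oblivious arrivals | $\tilde\Theta(dK/\Delta)$ |
| **This paper** | Adaptive arrivals, long horizon | $\tilde\Theta(d^2MK/\Delta)$ |
| **This paper** | Adaptive arrivals, fixed $d$ | $\tilde\Theta(\min\{(K^2MT/\Delta)^{1/3},\,MK/\Delta\})$ |

**Linear Bandits.** Auer (2002) and Chu et al. (2011) exploit oblivious features by splitting the data into independent pools, a device we reuse. Lattimore (2023) shows that adaptive covariates inflate the regression error by a dimension-dependent factor. Jin (2026) gives nearly tight gap-free bounds for adaptive action sets when one arm is played per round. These results concern high-dimensional features, whereas our separation already holds for $d=7$. Hiding a better action in one of many contexts is an idea from Foster et al. (2021).

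**Combinatorial Semi-Bandits.** The factor $M$ in the lower bound of Kveton et al. (2015) comes from correlated noise. With independent noise, Combes et al. (2015) and Degenne and Perchet (2016) improve the coefficient of $\log T$, but terms of order $NM/\Delta$ remain. Takemura et al. (2021) give gap-free bounds with linear features. In pure exploration, Chen et al. (2017) show that the logarithm of the number of actions cannot be removed for general action families. Our counting theorem rules out their type of example for bipartite matchings.

**Matching Markets.** Li et al. (2022) and Lin et al. (2026) prove gap-dependent bounds for stable matching with linear preferences. Their gaps compare the partners of one agent. Ours compares the total rewards of matchings.

## 3 Problem Setting

Let $2\le M\le K$, and let $\mathcal A_{M,K}$ be the set of injections from $[M]$ to $[K]$. In round $t$ the learner sees $X_{1,t},\dots,X_{M,t}\in\mathbb R^d$, chooses $A_t\in\mathcal A_{M,K}$, and observes
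$$Y_{m,t}=X_{m,t}^\top\theta_{A_t(m)}+\epsilon_{m,t},\qquad m\in[M].$$
The noise variables are centered, $\sigma$-sub-Gaussian, and independent across humans and rounds.

Arrivals are *oblivious* if all features are fixed before the first round. They are *adaptive* if the features of round $t$ are a function of the earlier features, matchings and rewards. The sequence or function is part of the instance and may depend on $\theta$.

For $w\in\mathbb R^{M\times K}$, write $w(A)=\sum_m w(m,A(m))$. Let $\operatorname{gap}(w)$ be the difference between the values of the best and second-best matchings. Put $w_t(m,k)=X_{m,t}^\top\theta_k$ and
$$\operatorname{reg}_t(A)=\max_B w_t(B)-w_t(A),\qquad R_T=\mathbb E\sum_{t=1}^T\operatorname{reg}_t(A_t).$$

**Assumption 1.** We have $\|\theta_k\|\le S$. In every round and after every history, $\|X_{m,t}\|\le L$ and $\operatorname{gap}(w_t)\ge\Delta$, where $0<\Delta\le\sigma$.

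Let $R^{\rm obl}$ and $R^{\rm ad}$ be the minimax regrets over oblivious and adaptive instances satisfying Assumption 1. Policies may know all the parameters, including $\Delta$. Define
$$\tau=\frac{MT\Delta^2}{K\sigma^2},\qquad \Lambda=\log\big(KT(2+SL/\Delta)\big).$$
Thus $\tau$ is the average number of observations per robot, in units of $\sigma^2/\Delta^2$. Tildes hide powers of $\Lambda$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 PoolMatch and HedgeMatch Algorithms

Set $\lambda=\sigma^2/(MS^2)$. Given a set of past rounds, let $V_k=\lambda I+\sum XX^\top$ and $\hat\theta_k=V_k^{-1}\sum YX$, summing over the observations of robot $k$. Let $f_k(A)$ be the current feature of the human that $A$ assigns to robot $k$, or zero if there is none. The *uncertainty* of a matching is
$$u(A)=\sum_k\min\big\{1,\|f_k(A)\|^2_{V_k^{-1}}\big\}.$$

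### 4.1 Narrowing the Candidate Matchings

Both policies use the following routine, with a parameter $\gamma>0$. It keeps only matchings that could be optimal *with gap $\Delta$*.

> **Algorithm 1: `Narrow`**
>
> Let $\mathcal W_0=\{w:\ |w(m,k)|\le SL\text{ for all }m,k,\ \operatorname{gap}(w)\ge\Delta\}$.
>
> For $s=0,1,\dots$, let $D_s=2MSL\cdot2^{-s}$, and let $\Gamma_s$ be the set of best matchings of the matrices in $\mathcal W_s$.
>
> *Step 1.* If $|\Gamma_s|\le1$, return its element, or any matching if it is empty.
>
> *Step 2.* If some $A\in\Gamma_s$ has $\gamma u(A)\ge D_s$, return the first such $A$.
>
> *Step 3.* Request an estimate $\tilde w$, and set
> $$\mathcal W_{s+1}=\{w\in\mathcal W_s:\ |w(A)-\tilde w(A)|\le D_s/8\text{ for all }A\in\Gamma_s\}.$$

An estimate is *accurate* if $|w_t(A)-\tilde w(A)|\le D_s/8$ on $\Gamma_s$. By Lemma 3, at most $J=1+\lfloor\log_2(2MSL/\Delta)\rfloor$ levels pass Step 1.

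### 4.2 Oblivious Arrivals

`PoolMatch` keeps a separate pool of rounds for each level. At level $s$, it computes $u$ and $\tilde w$ from pool $s$. It sets $\tilde w(m,k)=X_{m,t}^\top\hat\theta_k$ if $\|X_{m,t}\|_{V_k^{-1}}\le1$, and $\tilde w(m,k)=0$ otherwise.

It plays the matching returned by `Narrow`. A round that ends in Step 2 at level $s$ joins pool $s$. All other rounds are discarded.

### 4.3 Adaptive Arrivals

Adaptive arrivals can align with the estimation errors, so `HedgeMatch` guesses when this has happened. It uses all past rounds. A *script* keeps vectors $y_k$, initially zero, and answers each request with
$$\tilde w(m,k)=X_{m,t}^\top(\hat\theta_k+V_k^{-1}y_k).$$
Before answering at level $s$, it may make any finite number of *corrections*. A correction picks $A\in\Gamma_s$ and a sign, and adds $\pm(\gamma/8)f_k(A)$ to every $y_k$.

`HedgeMatch` runs exponential weights over scripts, as specified in Appendix B.4. This combines EXP4 (Auer et al., 2002) with experts indexed by their mistakes (Ben-David et al., 2009).

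## 5 Theoretical Results

### 5.1 Regret Upper Bounds

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Under oblivious arrivals, `PoolMatch` with $\gamma=C(SL+\Lambda^3\sigma^2/\Delta)$ satisfies*
$$R_T\le C\Lambda^5\,dK\left(\frac{\sigma^2}{\Delta}+SL\right).$$

*(b) Under adaptive arrivals, `LinMatch` with the above $\lambda$ and $\delta=1/(MT)$ satisfies*
$$R_T=\tilde O\left(\frac{\sigma^2d^2MK}{\Delta}+dMK\,SL\right).$$

*(c) Under adaptive arrivals, if $1\le\tau\le(dM)^3$, then `HedgeMatch` satisfies*
$$R_T=\tilde O\left(\frac{\sigma^2dK}{\Delta}\,(d+\tau^{1/3})+d^2M^3K\,SL\right).$$

Part (b) follows by the standard argument for optimistic algorithms. The difficulty in (a) and (c) is the size of $\Gamma_s$. The trivial bound $\log|\Gamma_s|\le M\log K$ would cost a factor $M$ in (a). We use the following result instead.

**Theorem 2.** *Let $\Gamma\subseteq\mathcal A_{M,K}$ and $r\ge1$. Suppose that each $A\in\Gamma$ is the best matching of a matrix $w^A$ such that*
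$$\operatorname{gap}(w^A)\ge1\qquad\text{and}\qquad w^A(A)-w^A(B)\le r\quad\text{for all }B\in\Gamma.$$
*Then $\log|\Gamma|\le Cr\log^3(2K)$.*

The linear dependence on $r$ is necessary, since $r$ disjoint swaps give $2^r$ matchings. The statement is false for general set systems. There are exponentially many $M$-subsets of an $O(M)$-element set with pairwise intersections at most $M/2$, and the weights $w^A=(2/M)\mathbf 1_A$ satisfy both conditions with $r=2$.

To prove Theorem 2, we use one member of $\Gamma$ to find a balanced cut that most members cross rarely. We record the crossing pairs and recurse. Choosing a new reference member at each depth keeps the total number of crossings at $O(r\log M)$ per depth.

### 5.2 Regret Lower Bounds

**Theorem 3.** *Let $d\ge7$ and $\tau\ge d^4$, and let the noise be $N(0,\sigma^2)$. Suppose that*
$$\Delta\le \frac{c\,SL}{\max\{\sqrt d,\,K^4\}},\tag{1}$$
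*where $K^4$ may be omitted if $d\ge C\log K$. Then:*

*(a)* $\displaystyle R^{\rm obl}\ge c\,\frac{\sigma^2dK}{\Delta}$.

*(b)* $\displaystyle R^{\rm ad}\ge c\,\frac{\sigma^2dK}{\Delta}\min\{(\tau/d)^{1/3},\,dM\}$.

*(c) Let $\tau\ge d^4M^3$. If a policy has regret at most $\Delta T/(20d^2K)$ on every adaptive instance satisfying Assumption 1, then it has regret at least $c\sigma^2d^2MK/\Delta$ on some oblivious one.*

The hard instance offers one long rotation of humans among robots. It runs through about $d^2M$ phases, each with fresh random features, and in each the rotation is slightly worse than staying in place.

In one phase, the features may instead point along the errors of the robots' posterior means. These errors add up along the cycle and make the rotation optimal. Given the history, the features have exactly the same law as before. The learner must therefore test the rotation afresh in most phases, at a cost of order $\sigma^2M/\Delta$ each time. Repeating this for $K/M$ groups of robots gives the long-horizon bound. Shorter cycles give the other horizons.

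**Corollary 1.** *Suppose the conditions of Theorem 3 hold and $\Delta\le\sigma^2/(M^3SL)$. Then*
$$R^{\rm obl}=\tilde\Theta\left(\frac{\sigma^2dK}{\Delta}\right),\qquad R^{\rm ad}=\tilde\Theta\left(\frac{\sigma^2d^2MK}{\Delta}\right)\ \text{ if }\tau\ge d^4M^3.$$
*For fixed $d$ and every $\tau\ge d^4$,*
$$R^{\rm ad}=\tilde\Theta\left(\frac{\sigma^2K}{\Delta}\min\{\tau^{1/3},M\}\right).$$

The corollary follows by comparing Theorems 1 and 3. The extra condition on $\Delta$ only absorbs the additive terms, and for the first display $\Delta\le\sigma^2/(SL)$ suffices.

By Theorem 1(b), `LinMatch` meets the hypothesis of Theorem 3(c) once $T$ is polynomially large. Its worst-case regret is then $\tilde\Theta(\sigma^2d^2MK/\Delta)$ on oblivious instances too.

## 6 Conclusion

With a known gap and a long horizon, `LinMatch` is optimal up to logarithms if arrivals can react to rewards. If they cannot, it is a factor $dM$ from optimal. Two questions remain. One is to close the factor $d^{1/3}$ at intermediate horizons. The other is whether the rate $\tilde O(dK/\Delta)$ can be attained in polynomial time.

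## Appendix A: Technical Lemmas

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10–11, applied to each robot). *Consider any policy and any adaptive arrivals. With probability at least $1-\delta$, for all robots and rounds,*
$$\|\hat\theta_k-\theta_k\|_{V_k}\le\rho:=\sigma\sqrt{2\log(K/\delta)+d\log(1+TL^2/(d\lambda))}+\sqrt\lambda S.$$
*The same holds with $T$ replaced by the robot's current number of observations. Moreover, on every path,*
$$\sum_tu_t(A_t)\le2dK\log(1+TL^2/(d\lambda))\le CdK\Lambda.$$
*This last bound also holds within each pool.*

We take $\delta=1/(MT)$, so that $\sigma^2\le\rho^2\le C\sigma^2d\Lambda$.

The next lemma is the region-growing argument of Leighton and Rao (1999); see also Seymour (1995).

**Lemma 2.** *Consider a digraph on $n\ge2$ vertices with arc costs $c_{ij}\ge0$, in which every directed cycle costs at least $1$. Let $p\ge0$ be a circulation, and put $F=\sum p_{ij}c_{ij}$. The vertices can be split into two sets, each of size at most $(3n+1)/4$, with total crossing flow at most $8F\log(n+1)$.*

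*Proof.* If $F=0$, then $p=0$ and the claim is trivial. Otherwise we remove pieces from a remaining set $U$, which is initially the whole vertex set.

Choose $o\in U$. Its open out-ball and in-ball of radius $1/2$ meet only in $o$, since no cycle costs less than $1$. One of them therefore has at most $(n+1)/2$ vertices. Suppose it is the out-ball. For $0\le x<1/2$, put $U_x=\{i\in U:\operatorname{dist}(o,i)\le x\}$ and
$$g(x)=\frac Fn+\sum_{i\in U_x}\sum_{j\in U}p_{ij}\min\{c_{ij},\,x-\operatorname{dist}(o,i)\}.$$
This function is continuous and piecewise linear, with values in $[F/n,\,F+F/n]$. Away from its breakpoints, $g'(x)$ is at least the flow from $U_x$ to $U\setminus U_x$. Integrating $g'/g$ gives an $x$ at which this flow is at most $2g(x)\log(n+1)$.

Remove $U_x$ and place it immediately to the right of what remains. For an in-ball, apply the argument with the arcs reversed and place the piece immediately to the left. Repeat until $U$ is empty.

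Each arc contributes to at most one of the chosen values $g(x)$, so these values sum to at most $2F$. The total right-to-left flow between pieces is thus at most $4F\log(n+1)$. Some boundary between pieces lies within $(n+1)/4$ of the midpoint, and we split there. Since $p$ is a circulation, the flows in the two directions are equal. ∎

**Lemma 3.** *Whatever estimates are supplied to `Narrow`, every level that passes Step 1 satisfies*
$$D_s\ge\Delta\qquad\text{and}\qquad\log|\Gamma_s|\le C\Lambda^3D_s/\Delta.$$
*If all estimates are accurate, a matching returned in Step 1 is optimal, and a matching $A$ returned in Step 2 has $\operatorname{reg}_t(A)\le\gamma u(A)$.*

*Proof.* We claim that $\max_Aw(A)-w(B)\le D_s$ for all $w\in\mathcal W_s$ and $B\in\Gamma_s$. This is clear for $s=0$. Let $w,w'\in\mathcal W_{s+1}$ have best matchings $A,B$. Both matchings lie in $\Gamma_s$, where $w$ and $w'$ differ by at most $D_s/4$. Hence
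$$w(A)-w(B)\le w'(A)-w'(B)+D_s/2\le D_{s+1}.$$
It follows that $|\Gamma_s|\ge2$ implies $D_s\ge\Delta$, and that Theorem 2 applies with $r=D_s/\Delta$. Accurate estimates keep $w_t$ in every $\mathcal W_s$, which gives the last assertion. ∎

**Lemma 4.** *Let $d\ge7$. Suppose each robot $k$ is permitted one or two labels from $[K]$. There are $q\ge d/7$ and vectors $\xi_m,\phi_k$ in the unit ball of $\mathbb R^{d-q-1}$ such that $\xi_m^\top\phi_k=0$ for permitted pairs and $\xi_m^\top\phi_k\le-\beta$ for all other pairs. One may take $\beta=1/(36K^4)$, or $\beta=1/4$ if $d\ge C\log K$.*

*Proof.* Let $i,j$ be the permitted labels of robot $k$, possibly equal. Take $\xi_m=(1,x,\dots,x^4)/\sqrt5$ with $x=m/K$. Let $\phi_k$ be $-1/16$ times the coefficient vector of $(x-i/K)^2(x-j/K)^2$. That coefficient vector has $\ell_1$ norm at most $16$, and the polynomial is at least $K^{-4}$ at every other label. This proves the first claim with $q=d-6$.

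If $d\ge C\log K$, choose unit vectors $h_1,\dots,h_K\in\mathbb R^{\lfloor d/2\rfloor-2}$ whose pairwise inner products are at most $1/8$ in absolute value. Normalized random sign vectors have this property with positive probability. The vector $\psi=(h_i+h_j)/(1+h_i^\top h_j)$ has inner product $1$ with $h_i$ and $h_j$, and at most $2/7$ with the others. Also $\|\psi\|^2\le16/7$. Take $\xi_m=(h_m,1)/\sqrt2$ and $\phi_k=(\psi,-1)/2$. ∎

## Appendix B: Missing Technical Proofs

### B.1 Proof of Theorem 2

*Fixing the robots.* Choose $A\in\Gamma$. For any matching $B$, the symmetric difference of $A$ and $B$ consists of alternating cycles and paths. Each path replaces one robot of $A$ by a robot outside $A$. Switching a single component gives another matching, so it loses at least $1$ under $w^A$. The losses add.

Thus each $B\in\Gamma$ replaces at most $r$ robots, and at most $K^{2r}$ robot sets occur. Keep the largest subfamily $\Gamma'$ that uses a common robot set.

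*One refinement.* We maintain a partition of the humans into blocks such that, for each block $U$, the set $B(U)$ is the same for all $B\in\Gamma'$. Initially there is one block.

Choose a new reference $A\in\Gamma'$ and write $w=w^A$. For each $B\in\Gamma'$, the permutation $A^{-1}B$ preserves every block. For distinct humans $i,j$, give the arc $i\to j$ the cost $w(i,A(i))-w(i,A(j))$. Every directed cycle costs at least $1$. After adding differences of shortest-path potentials, the costs $c_{ij}$ are nonnegative and cycle costs are unchanged.

Let $p_{ij}$ be the fraction of $B\in\Gamma'$ with $B(i)=A(j)$. This is a circulation supported within blocks. Its total cost is the average of $w(A)-w(B)$, which is at most $r$.

Split each block of size at least two by Lemma 2. Summed over all blocks, the average member of $\Gamma'$ has at most $8r\log(M+1)$ crossing arcs. By Markov's inequality, at least half of the members have at most $h=\lfloor16r\log(M+1)\rfloor$. There are at most $M^{2h}$ sets of at most $h$ arcs. We can therefore keep a fraction at least $1/(2M^{2h})$ of $\Gamma'$ in which all members have the same crossing arcs.

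Make the tail of each crossing arc a singleton block. Let the remainder of each side of each split be a new block. A retained permutation maps a side with its tails removed onto that side with its heads removed. The invariant is therefore preserved.

*Iteration.* A block of size $n$ is replaced by blocks whose sizes $n'$ satisfy $n'-1\le\frac34(n-1)$. After $O(\log M)$ refinements all blocks are singletons, so one matching remains. Hence
$$\log|\Gamma|\le2r\log K+O(\log M)\,(\log2+2h\log M)\le Cr\log^3(2K).\qquad∎$$

### B.2 Proof of Theorem 1(a)

Draw an independent noise array for each pool, and one for discarded rounds. This preserves the law of the interaction, because a round's pool is chosen before its noise is seen.

By induction on time, the arrays of pools $0,\dots,s-1$ determine:

- which rounds reach level $s$, and their sets $\Gamma_s$;
- which of these rounds join pool $s$, and the matchings played in them.

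Indeed, the features are fixed, and Steps 1 and 2 at level $s$ use no rewards from pool $s$. Conditionally on the lower arrays, pool $s$ is a fixed design with independent noise.

Suppose round $t$ reaches Step 3 at level $s$, and fix $A\in\Gamma_s$. Pairs estimated by zero contribute error at most $SL\,u(A)$. Over the other pairs, the ridge bias is at most
$$\sqrt\lambda S\sum_k\|f_k(A)\|_{V_k^{-1}}\le\sqrt{\lambda M}\,S\sqrt{u(A)}=\sigma\sqrt{u(A)}.$$
Distinct robots use distinct noise variables. The remaining error is therefore $\sigma\sqrt{u(A)}$-sub-Gaussian. With probability at least $1-1/(MT^2J)$, every $A\in\Gamma_s$ satisfies
$$|\tilde w(A)-w_t(A)|\le SL\,u(A)+\sigma\sqrt{u(A)}\Big(1+\sqrt{2\log(2MT^2J|\Gamma_s|)}\Big).$$
We have $u(A)<D_s/\gamma$. By Lemma 3, the right side is at most
$$D_s\left(\frac{SL}{\gamma}+C\sqrt{\frac{\sigma^2\Lambda^3}{\gamma\Delta}}\right),$$
which is at most $D_s/8$ when the constant in $\gamma$ is large enough.

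All estimates are thus accurate with probability at least $1-1/(MT)$. On this event, Lemmas 1 and 3 bound the regret by $\gamma J\cdot CdK\Lambda$. The complement contributes at most $2SL$. Finally, $J\le C\Lambda$. ∎

### B.3 Proof of Theorem 1(b)

`LinMatch` maximizes the sum of the upper confidence bounds from Lemma 1. On the confidence event,
$$\operatorname{reg}_t(A_t)\le2\rho\sum_k\|f_k(A_t)\|_{V_k^{-1}}.$$
In at most $CdK\Lambda$ rounds one of these norms exceeds $1$, and each such round costs at most $2MSL$. In every other round, the gap and Cauchy–Schwarz give
$$\operatorname{reg}_t(A_t)\le\operatorname{reg}_t(A_t)^2/\Delta\le4\rho^2Mu_t(A_t)/\Delta.$$
Sum using Lemma 1. The failure event contributes at most $2SL$. ∎

### B.4 Proof of Theorem 1(c)

Set $\gamma=\sigma^2\tau^{1/3}/\Delta$ and $\eta=\Delta/(\sigma^2\tau^{2/3})$. Then $\eta\sigma\le1$.

*Warm-up rounds.* If some pair has $\rho\|X_{m,t}\|_{V_k^{-1}}>\sigma/M$, play a matching containing that pair. By Lemma 1, this happens $\tilde O(d^2M^2K)$ times, which accounts for the additive term. Scripts and their weights are updated only in the other rounds.

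*The prior on scripts.* At a request, a random script answers with probability $1-1/(2TJ)$. Otherwise it makes a uniformly random correction and repeats this step. Thus a script's prior mass is divided among its continuations.

The *true script* makes a correction whenever its estimate is inaccurate. It picks an offending $A$ and the sign of $w_t(A)-\tilde w(A)$. For this script, define
$$\Phi=\sum_k\|V_k(\hat\theta_k-\theta_k)+y_k\|^2_{V_k^{-1}}.$$
Initially $\Phi\le K\sigma^2$. An observation adds $\epsilon X$ to the vector inside the norm and increases $V_k$. A round therefore increases $\Phi$ by at most $\sigma^2u_t(A_t)$ in conditional expectation.

Outside warm-up rounds, the truncation in $u$ is inactive. A correction then changes $\Phi$ by
$$-\frac\gamma4|w_t(A)-\tilde w(A)|+\frac{\gamma^2}{64}u(A)\le-\frac{\gamma D_s}{64}.$$
Hence the corrections terminate, and the expected sum of their values $D_s$ is $\tilde O(\sigma^2dK/\gamma)$.

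By Lemma 3, a correction costs $\log(4TJ|\Gamma_s|)=\tilde O(D_s/\Delta)$ in log prior mass. All the answers together cost at most $1$. The prior mass $p^\circ$ of the true script thus satisfies
$$\mathbb E\log(1/p^\circ)\le1+\tilde O\left(\frac{\sigma^2dK}{\gamma\Delta}\right)=\tilde O(dK\tau^{-1/3}).\tag{2}$$
Its recommendation $A_t^\circ$ is determined before $A_t$ is drawn. By Lemma 3,
$$w_t(A_t^\circ)+\gamma u(A_t^\circ)\ge\max_Aw_t(A).\tag{3}$$

*The policy.* Let $\hat w(A)=\sum_kf_k(A)^\top\hat\theta_k$ and $B(A)=\hat w(A)+\gamma u(A)$. Start from total weight $1$. In each round:

1. Divide each script's weight among its continuations according to the prior. Each continuation recommends a matching $A$ through `Narrow`.
2. Multiply its weight by $e^{\eta B(A)}$. Draw $A_t$ from the resulting distribution $\pi$ of recommendations.
3. After observing the rewards, multiply its weight by $e^{\eta(b(A)+\hat z(A))}$, with $b$ and $\hat z$ defined next.

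Let $\mathcal K$ be the set of robots used with probability at least $1/2$ under $\pi$. Then $|\mathcal K|\le2M$. Put $Q_k=\mathbb E_\pi f_kf_k^\top$, with pseudoinverse $Q_k^+$. Let $Y_k$ be the reward of robot $k$, or zero if it is unused. Define
$$\begin{aligned}
Z(A)&=\sum_{k\in\mathcal K}f_k(A)^\top Q_k^+f_k(A_t)\,\big(Y_k-f_k(A_t)^\top\hat\theta_k\big),\\
\omega(A)&=2\sigma^2\sum_{k\in\mathcal K}f_k(A)^\top Q_k^+f_k(A),\\
b(A)&=\rho\sum_{k\notin\mathcal K}\|f_k(A)\|_{V_k^{-1}}.
\end{aligned}$$
Set $\hat z=\min\{Z,1/\eta\}+\eta\omega$ if $\eta\omega\le\sigma$, and $\hat z=\sigma$ otherwise. Note that $b\le\sigma$ and $\mathbb E_\pi\omega\le4\sigma^2dM$.

*One-round estimates.* Stop the analysis at the first round in which the confidence bound of Lemma 1 fails. This is known before that round's action, and the discarded rounds contribute at most $2SL$ in expectation. In the remaining non-warm-up rounds, every entry of $w_t-\hat w$ is at most $\sigma/M$ in absolute value.

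Write $\mathbb E_t$ for expectation over the current action and noise. For $A$ in the support of $\pi$, the vector $f_k(A)$ lies in the range of $Q_k$. Therefore
$$z(A):=\mathbb E_tZ(A)=\sum_{k\in\mathcal K}f_k(A)^\top(\theta_k-\hat\theta_k),\qquad |z|\le\sigma,\qquad|w_t-\hat w-z|\le b.$$
Given $A_t$, the residuals in $Z$ are independent, have variances at most $\sigma^2$, and have squared means summing to at most $\sigma^2$. Cauchy–Schwarz and averaging over $A_t$ give $\mathbb E_tZ^2\le\omega$. Since $(Z-1/\eta)_+\le\eta Z^2$, both cases in the definition of $\hat z$ satisfy
$$z\le\mathbb E_t\hat z\le z+2\eta\omega,\qquad\mathbb E_t\hat z^2\le2\omega+2\sigma^2,\qquad\eta(b+\hat z)\le3.$$
The score $G=B+b+\hat z$ consequently satisfies
$$w_t+\gamma u\le\mathbb E_tG\le w_t+\gamma u+2b+2\eta\omega.\tag{4}$$

To control $b$, let $n(A)$ count the robots of $A$ outside $\mathcal K$. A robot outside $\mathcal K$ is used with probability below $1/2$. This probability is therefore at most the probability that $A$ and the best matching disagree about using it. Each replaced robot costs at least $\Delta$, by the first step of Appendix B.1. Hence $\mathbb E_\pi n\le2\mathbb E_\pi\operatorname{reg}_t/\Delta$. Since $2b\le2\rho\sqrt{nu}\le\Delta n/4+4\rho^2u/\Delta$, we obtain
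$$2\mathbb E_\pi b\le\tfrac12\mathbb E_\pi\operatorname{reg}_t+\frac{4\rho^2}{\Delta}\mathbb E_\pi u.\tag{5}$$

*Summation.* In one round, the logarithm of the total weight increases by
$$-\log\mathbb E_\pi e^{-\eta B}+\log\mathbb E_\pi e^{\eta(b+\hat z)}\le\eta\,\mathbb E_\pi G+2\eta^2\,\mathbb E_\pi(b+\hat z)^2.$$
Here we used Jensen's inequality and $e^x\le1+x+2x^2$ for $x\le3$. The final logarithm is at least $\log p^\circ+\eta\sum_tG_t(A_t^\circ)$.

Take expectations and apply (3), (4) and (5). The regret $R'$ in the rounds under consideration satisfies
$$\frac{R'}2\le\left(\gamma+\frac{4\rho^2}{\Delta}\right)\mathbb E\sum_tu_t(A_t)+\frac{\mathbb E\log(1/p^\circ)}\eta+C\eta\sigma^2dMT.$$
By Lemma 1 and (2), the right side is $\tilde O(\sigma^2dK(d+\tau^{1/3})/\Delta)$. ∎

### B.5 The Ring Instances

Fix an integer $1\le\ell\le M/2$. Form $\lfloor K/M\rfloor$ disjoint groups of $M$ robots. In each group, form $\lfloor M/(2\ell)\rfloor$ disjoint *rings* of $2\ell$ cyclically ordered robots. There are at least $K/(8\ell)$ rings.

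Each group is *active* during one epoch, in which the humans are labelled by its robots. Human $m$ is *permitted* robot $m$ and, if $m$ lies on a ring, the next robot on that ring. All other pairs are *forbidden*: they can be played but are penalized. Take $q,\xi,\phi,\beta$ from Lemma 4.

In each ring, the *odd* human at position $2i-1$ carries $x_i\in\mathbb R^q$ with $\|x_i\|\le1$. The *even* robot at position $2i$ carries $v_i\in\mathbb R^q$. Their features are
$$X=\frac L2(\xi_m,\,1,\,x_i),\qquad\theta=\left(\frac S2\phi_k,\,-\frac{4\Delta}{\ell L},\,\frac2Lv_i\right).$$
For all other humans and robots, the last two components are zero. Below we always have $\|v_i\|\le23\sqrt d\,\Delta$, so (1) gives the norm bounds of Assumption 1.

An odd human carrying $x$ and an even robot carrying $v$ earn the *hidden reward* $x^\top v-2\Delta/\ell$. A forbidden pair additionally loses at least $\beta SL/4$, which is at least $53\Delta$ by (1). In our instances, the hidden rewards of one ring's robots always total at most $25\Delta$.

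Using only permitted pairs, an active ring has two states. It can stay in place and earn $0$, or rotate and earn its *gain*
$$\sum_{i=1}^\ell x_i^\top v_i-2\Delta.$$
Call a ring *disturbed* if one of its humans or robots is in a forbidden pair. A matching with $F$ forbidden pairs disturbs $h\le2F$ rings. The penalties and the disturbed rings together contribute at most $25\Delta h-53\Delta F\le-\Delta(h+F)$.

Suppose every active ring has gain at least $\Delta$ in absolute value. Then the instance has gap at least $\Delta$. Moreover, the regret is at least $\Delta$ for each ring that is disturbed or in its worse state, and we charge this amount to that ring.

A round *probes* a ring if one of its even robots is matched with an odd human from any ring. We use three facts.

1. Rewards involve the ring's vectors $v_i$ only in probes, with at most one observation per robot in each.
2. A probe is charged $\Delta$ unless the ring is active with positive gain.
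3. When the ring is active with positive gain, a round without a probe is charged $\Delta$.

Each epoch will be divided into phases of length $T_0$. In leftover rounds, the last group stays active with all $x_i=0$. The instances below are random, and a lower bound on their average regret bounds the worst case.

### B.6 Proof of Theorem 3(a)

Take $\ell=1$ and $n=\sigma^2/(4\Delta^2)$. Divide each epoch into $q$ phases of length $T_0=\lfloor T/(q\lfloor K/M\rfloor)\rfloor$. Since $\tau\ge d$ and $\Delta\le\sigma$, we have $T_0\ge2n$.

In phase $j$, all odd humans carry the basis vector $e_j$. Draw every coordinate of every $v$ independently and uniformly from $\{\Delta,3\Delta\}$. All gains are then $\pm\Delta$.

Fix a ring and a coordinate $j$. Let $N$ count its probes in the $j$th phases of all epochs. The event $\{N\le n\}$ depends on this coordinate through at most $n$ observations. By Pinsker's inequality, its probabilities under the two values differ by at most $\Delta\sqrt n/\sigma=1/2$.

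The charge in these rounds is at least $\Delta n$ if the gain is negative and $N>n$. The same holds if the gain is positive and $N\le n$. The expected charge is thus at least $\Delta n/4$. Summing over at least $qK/8$ ring–coordinate pairs proves the claim. ∎

### B.7 Proof of Theorem 3(b) and (c)

Take $\ell=\min\{\lfloor M/2\rfloor,\lfloor(\tau/d^4)^{1/3}\rfloor\}$. It suffices to prove a lower bound of $c\sigma^2d^2\ell K/\Delta$. If $\ell q$ is below a fixed constant, this follows from part (a). Assume that $\ell q$ is sufficiently large, and set
$$P=\ell q^2,\qquad a=\frac{16\Delta}{\ell\sqrt q},\qquad\kappa=10^{-3},\qquad n=\frac{\kappa\sigma^2}{\ell qa^2}=\frac{\kappa\sigma^2\ell}{256\Delta^2}.$$
Divide each epoch into $P$ phases of length $T_0=\lfloor T/(P\lfloor K/M\rfloor)\rfloor$. Since $\tau\ge d^4\ell^3$ and $\Delta\le\sigma$, we have $T_0\ge2Pn$.

*The arrivals.* Use independent randomness for each ring. Draw $v_1,\dots,v_\ell$ independently from $N(0,a^2I)$. The vectors $x_i$ are constant within each phase. In an *ordinary* phase, they are fresh independent uniform unit vectors.

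At most one phase of a ring is *planted*. At its start, compute for each even robot
$$\Sigma_i=\Big(a^{-2}I+\sigma^{-2}\sum xx^\top\Big)^{-1},\qquad\hat v_i=\sigma^{-2}\Sigma_i\sum\bar Yx.$$
The sums range over its earlier matches with odd humans. Here $\bar Y=x^\top v_i+\epsilon$ is the reward with the known terms removed. The planted features are
$$x_i=g_i/\|g_i\|,\qquad g_i=\Sigma_i^{-1/2}(v_i-\hat v_i),$$
with an arbitrary unit vector if $g_i=0$.

To enforce Assumption 1, a ring may *retire*, after which all its $x_i$ are zero and its gain is $-2\Delta$. It retires:

- at the outset, with all $v_i$ replaced by zero, if $\sum_i\|v_i\|>23\Delta$;
- before an ordinary phase whose gain would exceed $-\Delta$;
- before a planted phase whose gain would be below $\Delta$;
- after its planted phase.

Every realization is now a valid adaptive instance. If no phase of any ring is planted, it is oblivious.

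*An idealized ring.* Fix one ring. Let $\mathbb P_j$ be the law of the process in which this ring never retires and its phase $j$ is planted. Let $\mathbb P_0$ be the corresponding law with no planted phase for this ring. The other rings keep their actual behavior. We treat their random choices, and those of the policy, as part of the history.

The actual and idealized processes agree until the ring retires. Also, $\mathbb P_j$ and $\mathbb P_0$ agree before phase $j$.

By Chebyshev's inequality, $\sum_i\|v_i\|^2\le2\ell qa^2$ except with probability at most $2/(\ell q)$. This bound implies $\sum_i\|v_i\|\le23\Delta$. In an ordinary phase, $\sum_ix_i^\top v_i$ has law $N(0,\ell a^2)$. The first two retirement conditions therefore occur with total probability at most
$$\frac2{\ell q}+Pe^{-\ell q/512}\le0.01.\tag{6}$$

Let $N_j$ count the ring's probes in its phase $j$. Let $N_{<j}$ count all its earlier probes, including those in earlier epochs. Define
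$$E_j=\{N_{<j}\le Pn/8,\ N_j\le n\},\qquad F_j=\{N_{<j}>Pn/8\}.$$
On any path, at most $P/8+1$ indices satisfy neither event. Hence
$$\frac1P\sum_{j=1}^P\big(\mathbb P_0(E_j)+\mathbb P_0(F_j)\big)\ge0.8.\tag{7}$$

*The planted phase is hard to detect.* Before phase $j$, all features and actions depend on $v$ only through the history. Given that history, the $v_i$ are therefore independent with laws $N(\hat v_i,\Sigma_i)$. It follows that the $g_i$ are independent standard Gaussian vectors, independent of the history. The history and the new features have the same joint law under $\mathbb P_j$ and $\mathbb P_0$.

Compare either process with the one in which the terms $x^\top v_i$ are removed from this ring's rewards during phase $j$. The two comparison processes give $E_j$ the same probability.

The event $E_j$ is decided before the rewards of more than $n$ probes in this phase are seen. Condition on $v$, the history and the new features. The KL divergence from the comparison process up to that decision is at most $n\sum_i\|v_i\|^2/(2\sigma^2)$. Its mean is $\kappa/2$ under both laws. Pinsker's and Jensen's inequalities give
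$$|\mathbb P_j(E_j)-\mathbb P_0(E_j)|\le\sqrt\kappa<0.04.\tag{8}$$

*The planted gain is positive.* Condition on a history with $N_{<j}\le Pn/8$. Then $\Sigma_i\preceq a^2I$ and
$$\operatorname{tr}\Sigma_i^{-1}\le\frac q{a^2}+\frac{Pn}{\sigma^2}=\frac{(1+\kappa)q}{a^2}.$$
By convexity, $\operatorname{tr}\Sigma_i^{1/2}\ge qa/\sqrt{1+\kappa}$. Write
$$x_i^\top v_i=x_i^\top\hat v_i+U_i,\qquad U_i=\|g_i\|\;x_i^\top\Sigma_i^{1/2}x_i.$$
The $U_i$ are independent, and $\|g_i\|$ is independent of $x_i$. A standard Gaussian vector satisfies $(\mathbb E\|g_i\|)^2\ge\max\{q-1,q/2\}$. Therefore
$$\mathbb EU_i\ge\frac{a\sqrt q}2,\qquad\operatorname{Var}U_i\le a^2\left(q-\frac{q-1}{1+\kappa}\right)\le a^2(1+\kappa q).$$
The mean of $\sum_iU_i$ is at least $8\Delta$. By Chebyshev's inequality, this sum is below $4\Delta$ with probability at most $16/(\ell q)+16\kappa$.

The sum $\sum_ix_i^\top\hat v_i$ has unconditional second moment $\sum_i\mathbb E\|\hat v_i\|^2/q\le\ell a^2$. It is below $-\Delta$ with probability at most $256/(\ell q)$. Consequently,
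$$\mathbb P_j\big(N_{<j}\le Pn/8\text{ and the planted gain is below }\Delta\big)\le0.02.\tag{9}$$

*The charge.* On $F_j$, the earlier probes cost at least $\Delta Pn/8$. On $E_j$, a positive gain costs at least $\Delta(T_0-n)\ge\Delta T_0/2$. By (6), (8) and (9), the actual ring with phase $j$ planted has expected charge at least
$$\frac{\Delta Pn}8\big(\mathbb P_0(F_j)-0.1\big)_++\frac{\Delta T_0}2\big(\mathbb P_0(E_j)-0.1\big)_+.\tag{10}$$
The first term is also a lower bound when none of its phases is planted.

For part (b), plant an independent uniformly random phase in every ring. By (7), (10) and $T_0\ge2Pn$, each ring has expected charge at least $0.6\,\Delta Pn/8$. Summing over the rings gives
$$c\cdot\frac K\ell\cdot\Delta Pn\ge c\,\frac{\sigma^2d^2\ell K}{\Delta}.$$

For part (c), we have $\ell=\lfloor M/2\rfloor$ and $T_0\ge T/(d^2K)$. Fix a ring and leave all other rings unplanted. The assumed regret bound and (10) force $\mathbb P_0(E_j)\le0.2$ for every $j$. By (7), some $j$ has $\mathbb P_0(F_j)\ge0.6$.

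Thus, when no ring is planted, every ring has expected charge at least $\Delta Pn/16$. All these instances are oblivious. Summing over the rings gives $c\sigma^2d^2MK/\Delta$. ∎
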